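# HOW HARD IS THE WAY FROM EASY TO HARD? EXACT APPROXIMATION THRESHOLDS ALONG BILEVEL CONTINUATION PATHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Continuation for nonconvex bilevel optimization (BLO) replaces the lower-level (LL) objective $g$ by $tg+(1-t)\phi$, where $\phi$ is a strongly convex potential, and moves $t$ from $0$ to $1$. The path is meant to lead from an easy problem to a hard one, but existing guarantees do not measure the difficulty of the problems along it. We determine this difficulty for smooth BLO over simplices. For every potential, an explicit geometric quantity separates the additive errors attainable in polynomial time from those that are NP-hard, at all but countably many $t$. For the Euclidean potential, the threshold jumps from zero to its largest possible value when LL convexity can first fail. For negative entropy and a $\rho_g$-weakly convex $g$, it grows continuously and equals the Curie–Weiss magnetization, the largest root of $s=\tanh(\rho_g ts/(1-t))$. We also prove that negative entropy is the optimal geometry: no potential of the same range has a lower threshold at any point of the path.

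## 1 INTRODUCTION

Bilevel optimization (BLO) models a leader who anticipates the response of a follower. In data reweighting and in Stackelberg games, the decisions are often probability vectors. We consider

$$\min_{x\in\Delta_n,\;y\in\Delta_m} f(x,y)\quad\text{s.t.}\quad y\in\arg\min_{w\in\Delta_m} g(x,w), \tag{1}$$

where $\Delta_n$ and $\Delta_m$ are probability simplices. The upper-level (UL) objective $f$ and the lower-level (LL) objective $g$ are smooth and may both be nonconvex.

To cope with LL nonconvexity, the geometry-aware continuation framework GaCF (Anonymous, 2026) selects a strongly convex potential $\phi$ and replaces $g$ by

$$g_t(x,y):=t\,g(x,y)+(1-t)\,\phi(y),\qquad t\in[0,1]. \tag{2}$$

For simplex constraints it recommends negative entropy. Its analysis establishes stationarity for a smoothed surrogate at $t=1$, and the path enters only as a summable perturbation. It therefore leaves open in what sense the earlier problems are easier, and whether the choice of potential affects their difficulty.

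Convexity alone does not settle these issues. While $g_t(x,\cdot)$ is strongly convex, the leader still faces a nonconvex problem in $n$ variables. Once convexity fails, the response can jump, but a small jump need not prevent approximation. This leads to our question: *how accurately can the problem at time $t$ be solved globally in polynomial time, and which potential makes this error smallest?*

### 1.1 MAIN CONTRIBUTIONS

We answer both parts through the *flatness profile* $J_\phi(\beta)$. This is the length of the longest segment on which $\phi$ lies no farther below its chord than a parabola of curvature $\beta$ does. For a $\rho_g$-weakly convex LL objective, the relevant curvature at time $t$ is $\beta_t=\rho_gt/(1-t)$.

- **An exact threshold for every potential.** At every continuity point of $J_\phi$, errors above $J_\phi(\beta_t)$ are attainable in polynomial time, and errors below it are NP-hard (Theorems 1 and 2). The lower bound also holds unconditionally for gradient queries.
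- **The entropic path in closed form.** For negative entropy, the threshold is the magnetization $\mathfrak m(\beta_t)$. One family of quadratic instances, independent of $t$, is NP-hard at exactly this error along the whole path (Theorem 3).
- **Optimality of negative entropy.** Every potential of range at most $\log m$ satisfies $J_\phi\ge\mathfrak m$ pointwise. No symmetry, separability, or differentiability is assumed, and no constant factor is lost (Theorem 4).

### 1.2 RELATED WORK

**Complexity of BLO.** First-order methods for weakly convex LL problems find stationary or KKT points of Moreau-type reformulations (Liu et al., 2024; Alcantara et al., 2026; Anonymous, 2026). They do not bound the global UL error. Exact global optimization is NP-hard for linear BLO (Jeroslow, 1985) and $\Sigma_2^p$-hard for polynomial BLO (Bolte et al., 2025). For boundedly rational followers, Milec et al. (2021) prove NP-hardness against logit responses in extensive-form games. Gan et al. (2023) give hardness results and a quasi-polynomial scheme for robust Stackelberg equilibria of bimatrix games. To our knowledge, matching approximation bounds along (2) were not known for any potential.

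**Sampling on simplices.** Enumerating sparse distributions gives approximation schemes for polynomials on the simplex (de Klerk et al., 2006) and quasi-polynomial algorithms for Nash equilibria (Lipton et al., 2003). The work closest to our algorithm is that of Daskalakis et al. (2023), who show that a constant number of samples suffices when players can deviate only to spread-out strategies. Their payoffs are multilinear. We must preserve *global* optimality of a nonlinear, nonconvex LL problem under an arbitrary potential. To do so, we combine the duality argument of Kakade et al. (2008) with the nested regularizers of Hoda et al. (2010).

**Phase transitions and entropy.** Computational thresholds are known to coincide with physical ones in approximate counting (Weitz, 2006; Sly, 2010). In our setting, the order parameter of the Curie–Weiss model (Ellis, 1985) also gives the optimal error beyond the transition. Our reductions use the theorem of Motzkin & Straus (1965), and the divergence inequality (6-1) is known (Gilardoni, 2006). The asymptotic optimality of exponential weights (Cesa-Bianchi & Lugosi, 2006) implies that entropy has the best strong convexity modulus for its range. That fact concerns only the point where $J_\phi$ leaves zero, whereas Theorem 4 concerns the whole curve. Its proof uses the permutation martingale of Maurey (1979) and a typical-set majorization argument as in Nielsen (1999).

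## 2 CONTINUATION PROBLEMS AND THEIR GLOBAL OPTIMIZATION

This section defines the error at time $t$, the flatness profile, and the algorithm.

### 2.1 THE INTERMEDIATE PROBLEMS AND THE FLATNESS PROFILE

Fix $t\in(0,1)$, and define

$$\mathcal S_t(x):=\arg\min_{y\in\Delta_m}g_t(x,y),\qquad F_t(x):=\min_{y\in\mathcal S_t(x)}f(x,y),\qquad F_t^*:=\min_{x\in\Delta_n}F_t(x).$$

We call $x$ *$\varepsilon$-optimal* if $F_t(x)\le F_t^*+\varepsilon$.

Let $d(y,y'):=\frac12\|y-y'\|_1$ be the total variation distance. For a function $h$ and $\alpha\in[0,1]$, the Jensen gap is

$$\Gamma^h_\alpha(y,y'):=(1-\alpha)h(y)+\alpha h(y')-h\big((1-\alpha)y+\alpha y'\big).$$

The function $h$ is $\mu$-strongly convex in $\ell_1$ if $\Gamma^h_\alpha(y,y')\ge2\mu\alpha(1-\alpha)d(y,y')^2$ always holds. It is $\rho$-weakly convex if this holds with $\mu=-\rho$.

A *potential* $\phi$ consists of one function $\phi_m:\Delta_m\to\mathbb R$ for each $m$, fixed before the instance is given. We omit the subscript when the dimension is clear.

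**Definition 1** (Flatness Profile). A pair $y,y'\in\Delta_m$ is *$\beta$-flat* if

$$\Gamma^{\phi}_\alpha(y,y')\le2\beta\,\alpha(1-\alpha)\,d(y,y')^2\qquad\text{for all }\alpha\in[0,1].$$

We let $J_\phi(\beta)$ be the supremum of $d(y,y')$ over all $m$ and all $\beta$-flat pairs.

The function $J_\phi$ is nondecreasing and takes values in $[0,1]$. Two global minimizers of $\phi$ plus a $\beta$-weakly convex function always form a $\beta$-flat pair. Thus $J_\phi$ bounds the size of a jump in the follower's response.

### 2.2 A MIRROR ENUMERATION ALGORITHM

Set $\lambda:=t/(1-t)$, and define the rescaled LL objective and the mirror map by

$$G(x,y):=\lambda g(x,y)+\phi(y),\qquad P(p):=\arg\max_{y\in\Delta_m}\{\langle p,y\rangle-\phi(y)\}.$$

Let $\Delta_{n,k}$ be the set of points of $\Delta_n$ whose coordinates are multiples of $1/k$. It has at most $n^k$ elements. LL solutions are generally far from sparse vectors, so the algorithm uses sparse vectors only as points at which to evaluate the LL gradient.

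---

**Algorithm 1:** Mirror Enumeration

**Input:** time $t$, sparsity $k$, tolerance $\eta>0$

**for** $x\in\Delta_{n,k}$ **do**

- Form $\mathcal C(x):=\{P(-\lambda\nabla_yg(x,w)):w\in\Delta_{m,k}\}$;
- Keep each pair $(x,y)$ with $y\in\mathcal C(x)$ and $G(x,y)\le\min_{y'\in\mathcal C(x)}G(x,y')+\eta$;

**end**

**return** a kept pair $(\hat x,\hat y)$ with the smallest value of $f$

---

## 3 COMPLEXITY ANALYSIS

We first state the conditions on the data. The constants $L$ and $\rho_g$ are fixed, while $n$ and $m$ may grow.

**Assumption 1.** *The gradients of $f$ and $g$ are $L$-Lipschitz from $\ell_1$ to $\ell_\infty$ on $\Delta_n\times\Delta_m$, and $\|\nabla_xf\|_\infty\le L$. For every $x$, the function $g(x,\cdot)$ is $\rho_g$-weakly convex in $\ell_1$, and $|f(x,y)-f(x,y')|\le d(y,y')$.*

**Assumption 2.** *Each $\phi_m$ is continuous on $\Delta_m$ and $1$-strongly convex in $\ell_1$.*

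The last condition in Assumption 1 fixes the unit of error. Minimizing $f$ jointly in $(x,y)$, without looking at $g$, already gives a $1$-optimal point. Throughout, $\beta_t:=\rho_gt/(1-t)$.

**Theorem 1** (Global Approximation). *Suppose Assumptions 1 and 2 hold. Let $\delta\in(0,1]$, $M:=\max\{1,L,\lambda L\}$, $\eta:=\delta^3/16$, and $k:=\lceil(200M^2/\eta)^4\rceil$. Algorithm 1 uses $O((nm)^k)$ evaluations of $f,g,\nabla_yg,\phi$, and $P$. Its output satisfies*

$$f(\hat x,y)\le F_t^*+J_\phi(\beta_t+\delta)+\delta\qquad\text{for every }y\in\mathcal S_t(\hat x). \tag{3}$$

The exponent $k$ does not depend on the dimensions, and (3) holds however the follower breaks ties. After adjusting constants, it suffices to evaluate $f$ and $G$ at the candidates to accuracy of order $\eta$. The bit complexity is therefore polynomial for negative entropy and rational quadratic data.

**Theorem 2** (Matching Lower Bounds). *Suppose Assumption 2 holds, and let $t$ and $\rho_g$ be rational. Let $0\le\varepsilon<J_\phi(\beta')$ for some $\beta'<\beta_t$. There are constants $m$ and $L$ such that the following hold for instances satisfying Assumption 1, even with $f$ linear.*

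1. *Finding an $\varepsilon$-optimal point is NP-hard under Turing reductions.*
2. *Let $n=2$ and let $N$ be any integer. Every randomized algorithm making at most $N$ value and gradient queries fails, on some instance, to return an $\varepsilon$-optimal point with probability at least $9/10$.*

The proofs are given in the appendix. A monotone function has at most countably many discontinuities, so $J_\phi(\beta_t)$ is the exact approximation threshold at all but countably many $t$. Assumption 2 gives $J_\phi(\beta)=0$ for $\beta<1$. Every potential thus admits an approximation scheme for $t<1/(1+\rho_g)$.

## 4 THE EFFECT OF GEOMETRY

### 4.1 EUCLIDEAN AND ENTROPIC PATHS

**Euclidean potential.** With the scaling required by Assumption 2, this potential is $\phi_m(y)=\frac m2\|y\|_2^2$. For even $m$, the uniform distributions on two complementary halves form a $1$-flat pair at distance $1$. Hence $J_\phi$ jumps from $0$ to $1$ at $\beta=1$. Beyond $t=1/(1+\rho_g)$, no efficient algorithm improves on ignoring the follower, unless $\mathrm P=\mathrm{NP}$.

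**Negative entropy.** Let $\mathfrak m(\beta)$ be the largest solution of $s=\tanh(\beta s)$. This function is continuous and vanishes for $\beta\le1$. It satisfies $\mathfrak m(\beta)\sim\sqrt{3(\beta-1)}$ as $\beta\downarrow1$, and $1-\mathfrak m(\beta)\sim2e^{-2\beta}$ as $\beta\to\infty$.

**Theorem 3** (The Entropic Threshold). *Let $\phi_m(y)=\sum_jy_j\log y_j$. Then $J_\phi=\mathfrak m$.*

*For rational $\rho_g\ge0$ and $L\ge\rho_g+1$, there is a family of instances satisfying Assumption 1, independent of $t$, with $f$ linear and $g$ quadratic. On this family, finding an $\mathfrak m(\beta_t)$-optimal point is NP-hard for every fixed $t\in(0,1)$.*

*Consequently, unless $\mathrm P=\mathrm{NP}$, a fixed error $\varepsilon$ is attainable in polynomial time at a rational time $t$ if and only if*

$$\varepsilon>\mathfrak m\!\left(\frac{\rho_g\,t}{1-t}\right).$$

Table 1: Approximation thresholds along the two paths.

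| $\beta_t$ | $<1$ | $1.01$ | $1.1$ | $1.5$ | $2$ |
|---|---|---|---|---|---|
| Euclidean | 0 | 1 | 1 | 1 | 1 |
| Negative entropy | 0 | 0.172 | 0.503 | 0.859 | 0.958 |

Moreau-type reformulations replace LL optimality by LL stationarity. On the entropic path, this replacement costs no more than the threshold.

**Corollary 1** (Cost of the Stationarity Relaxation). *Let $\phi$ be negative entropy and suppose Assumption 1 holds. Let $(\tilde x,\tilde y)$ minimize $f$ over the pairs for which $y$ is a stationary point of $g_t(x,\cdot)$ in the relative interior of $\Delta_m$. Then $\tilde x$ is $\mathfrak m(\beta_t)$-optimal.*

### 4.2 THE OPTIMAL POTENTIAL

Scaling up a potential postpones hardness, but it also distorts the LL problem. A point of $\mathcal S_t(x)$ minimizes $g(x,\cdot)$ up to an error of $(\max\phi_m-\min\phi_m)/\lambda$. We therefore compare potentials of equal range.

**Theorem 4** (Optimality of Negative Entropy). *Suppose Assumption 2 holds and $\max\phi_m-\min\phi_m\le R\log m$ for all large $m$. Then*

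$$J_\phi(\beta)\ge\mathfrak m(\beta/R)\qquad\text{for every }\beta\ge0.$$

*Equality holds for all $\beta$ when $\phi$ is $R$ times negative entropy.*

In particular, even a potential designed for one specific time $t$ cannot have a lower threshold than negative entropy at that time.

## 5 CONCLUSION

We determined the approximation threshold along bilevel continuation paths over simplices, evaluated it for the Euclidean and entropic potentials, and proved that the entropic path is the easiest of its range at every time. These are worst-case results for potentials that do not depend on the instance. Algorithm 1 serves to locate the threshold; its exponent is large and has not been optimized. The best exponent, and the thresholds for other feasible sets, remain open.

## A TECHNICAL APPENDICES

Appendices A.2–A.4 prove Theorem 1. Appendices A.5, A.6, and A.7 prove Theorems 2, 3, and 4, respectively.

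### A.1 NOTATION

A function is *$M$-smooth* if its gradient is $M$-Lipschitz from $\ell_1$ to $\ell_\infty$. We write $h:=\lambda g$, which is $M$-smooth, and $v(x):=\min_yG(x,y)$.

Let $\phi^*(p):=\max_{y\in\Delta_m}\{\langle p,y\rangle-\phi(y)\}$. By strong convexity, $\nabla\phi^*=P$ is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$, and

$$\tfrac12\|P(p')-P(p)\|_1^2\le\phi^*(p')-\phi^*(p)-\langle P(p),p'-p\rangle. \tag{1-1}$$

Adding a multiple of $\mathbf 1$ to $p$ does not change $P(p)$. First-order optimality gives $y=P(-\nabla_yh(x,y))$ for every $y\in\mathcal S_t(x)$.

For $s\in[-1,1]$, define

$$I(s):=\tfrac{1+s}2\log(1+s)+\tfrac{1-s}2\log(1-s),$$

so that $I'=\operatorname{artanh}$. For $s\in[0,1)$, we have $\operatorname{artanh}s\le\beta s$ exactly when $s\le\mathfrak m(\beta)$. Hence the minimizers of $I(s)-\beta s^2/2$ are $\pm\mathfrak m(\beta)$.

For a graph on $n$ vertices with edge set $E$ and clique number $\omega$, let $Q(x):=\sum_{\{i,j\}\in E}x_ix_j$. The Motzkin–Straus theorem states that

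$$Q^*:=\max_{x\in\Delta_n}Q(x)=\tfrac12(1-1/\omega). \tag{1-2}$$

### A.2 NEARLY FLAT PAIRS

**Lemma 1** (Stability of Flatness). *Let $\eta,\tau>0$ and $d:=d(y,y')$. If $\Gamma_\alpha^\phi(y,y')\le2\beta\alpha(1-\alpha)d^2+\eta$ for all $\alpha$, then*

$$d\le J_\phi(\beta+\tau)+\sqrt{2\eta/\tau}.$$

*Proof.* We may assume $d>\sqrt{2\eta/\tau}$, so that $\alpha_0:=\eta/(\tau d^2)<1/2$. Let

$$u(\alpha):=2(\beta+\tau)d^2\alpha(1-\alpha)-\Gamma^\phi_\alpha(y,y').$$

Since $u(0)=u(1)=0$, the convex envelope of $u$ is nonpositive. On $[\alpha_0,1-\alpha_0]$, we have $u(\alpha)\ge2\tau d^2\alpha(1-\alpha)-\eta>0$. The envelope is therefore affine on an interval $[a,b]\supseteq[\alpha_0,1-\alpha_0]$ and agrees with $u$ at $a$ and $b$. Thus $u$ lies above its chord on $[a,b]$.

Write $y_\alpha:=(1-\alpha)y+\alpha y'$. Up to an affine function, $u(\alpha)$ equals $\phi(y_\alpha)-2(\beta+\tau)d^2\alpha^2$. The chord inequality therefore says that $(y_a,y_b)$ is $(\beta+\tau)$-flat. Hence

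$$J_\phi(\beta+\tau)\ge(1-2\alpha_0)d=d-\frac{2\eta}{\tau d}\ge d-\sqrt{2\eta/\tau}.\qquad\square$$

### A.3 DIMENSION-FREE SAMPLING ESTIMATES

For a probability vector $x$, let $\bar x$ denote the empirical distribution of $k$ independent draws from $x$.

**Lemma 2** (Martingale Estimates).

*(a) If $u$ is $B$-smooth on a simplex, then $|\mathbb Eu(\bar x)-u(x)|\le2B/k$.*

*(b) Let $\xi$ be a vector-valued function of $N$ independent variables that changes by at most $c$ in $\ell_\infty$ when one variable changes. If $\nabla\Psi$ is $B$-Lipschitz from $\ell_\infty$ to $\ell_1$, then $\mathbb E\Psi(\xi)\le\Psi(\mathbb E\xi)+BNc^2/2$.*

*Proof.* Reveal the variables one at a time. The Doob martingale of $\bar x$ stays in the simplex and has increments of $\ell_1$-norm at most $2/k$. That of $\xi$ has increments of $\ell_\infty$-norm at most $c$. At each step the first-order Taylor term has mean zero. The remainder is at most $\frac B2(2/k)^2$ in (a) and $\frac B2c^2$ in (b). Summing over the steps proves both claims. $\square$

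For the next two lemmas, fix $x\in\Delta_n$ and $y\in\mathcal S_t(x)$. Set $p:=-\nabla_yh(x,y)$ and

$$\tilde\phi(w):=\phi(w)-\phi(y)-\langle p,w-y\rangle,\qquad\mathcal K:=\{w\in\Delta_m:\tilde\phi(w)\le8M\}.$$

Since $y=P(p)$, we have $\min\tilde\phi=0$. Let $y'=P(\xi)$, where $\xi$ is any value of $-\nabla_yh$. Then $\|\xi-p\|_\infty\le4M$, and the optimality of $y'$ gives

$$\tilde\phi(y')\le\langle\xi-p,y'-y\rangle\le4M\|y'-y\|_1. \tag{3-1}$$

In particular, $\mathcal K$ contains $\mathcal C(x')$ and $\mathcal S_t(x')$ for every $x'\in\Delta_n$.

**Lemma 3** (Recovery of a Response). *Sample $\bar x$ and $\bar y$ independently. Let $x'$ be either $x$ or $\bar x$, and let $y':=P(-\nabla_yh(x',\bar y))$. Then*

$$\mathbb E\|y'-y\|_1\le\frac{19M}{\sqrt k},\qquad\mathbb E\,[G(x,y')-v(x)]\le\frac{95M^2}{\sqrt k}.$$

*Proof.* Let $\xi:=-\nabla_yh(x',\bar y)$. We first bound its bias. With $\tau:=k^{-1/2}$, define

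$$u_j(z,w):=\tau^{-1}\big[h(z,(1-\tau)w+\tau e_j)-h(z,(1-\tau)w+\tau e_1)\big].$$

This function differs from $\langle\nabla_yh(z,w),e_j-e_1\rangle$ by at most $4M\tau$, and it is $(2M/\tau)$-smooth. Applying Lemma 2(a) in each sampled argument gives $|\mathbb Eu_j(x',\bar y)-u_j(x,y)|\le8M/(\tau k)$. Therefore

$$|\langle\mathbb E\xi-p,e_j-e_1\rangle|\le8M\tau+\frac{8M}{\tau k}=\frac{16M}{\sqrt k}\qquad\text{for all }j.$$

Since $P$ ignores multiples of $\mathbf 1$, it follows that $\|P(\mathbb E\xi)-y\|_1\le16M/\sqrt k$.

Next, $\xi$ depends on at most $2k$ draws, and each changes it by at most $2M/k$. By (1-1) and Lemma 2(b),

$$\mathbb E\|P(\xi)-P(\mathbb E\xi)\|_1^2\le2\big(\mathbb E\phi^*(\xi)-\phi^*(\mathbb E\xi)\big)\le8M^2/k.$$

The first claim follows from $16+\sqrt8<19$. The second follows from the first, because smoothness and (3-1) give

$$G(x,y')-v(x)\le\tilde\phi(y')+\tfrac M2\|y'-y\|_1^2\le5M\|y'-y\|_1.\qquad\square$$

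Sampling the leader could also create a better LL solution elsewhere. The next lemma bounds this effect.

**Lemma 4** (Uniform Control of Competing Responses). *Let*

$$D(w):=h(\bar x,w)-h(x,w)-h(\bar x,y)+h(x,y).$$

*Then $\mathbb E\,[\max_{\mathcal K}D-\min_{\mathcal K}D]\le80M^2k^{-1/4}$.*

*Proof.* **Step 1: Linearization.** Let $r:=\lceil k^{1/4}\rceil$. For $\mathbf j\in\{1,\dots,m\}^r$, let $w_{\mathbf j}$ be the empirical distribution of $\mathbf j$, and set $\xi_{\mathbf j}:=D(w_{\mathbf j})$. Since $D$ is $2M$-smooth, Lemma 2(a) with $r$ draws gives

$$D(w)\le\langle\xi,w^{\otimes r}\rangle+4M/r\qquad\text{for all }w\in\Delta_m. \tag{3-2}$$

As a function of $\bar x$, each $\xi_{\mathbf j}$ is $2M$-smooth, is $2M$-Lipschitz, and vanishes at $x$. Hence $\|\mathbb E\xi\|_\infty\le4M/k$, and one draw changes $\xi$ by at most $4M/k$.

**Step 2: Nested conjugates.** Define functions on tensors of order $r$ by

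$$\Psi_1:=\tilde\phi^*,\qquad\Psi_r(\zeta):=\tilde\phi^*\Big(\big(\Psi_{r-1}(\zeta_{j,\cdot})\big)_{j=1}^m\Big).$$

The following properties hold by induction on $r$.

- $\Psi_r(0)=0$, and $\nabla\Psi_r$ is a probability vector. In particular, $\Psi_r$ is $1$-Lipschitz in $\ell_\infty$.
- $\nabla\Psi_r$ is $r$-Lipschitz from $\ell_\infty$ to $\ell_1$. Indeed, its $j$th block is $q_j\nabla\Psi_{r-1}(\zeta_{j,\cdot})$, where the probability vector $q$ is a $1$-Lipschitz function of $\zeta$.
- $\Psi_r(\zeta)\ge\langle\zeta,w^{\otimes r}\rangle-r\tilde\phi(w)$ for every $w$, by the Fenchel inequality.

**Step 3: Expectation.** Apply the last property and Lemma 2(b) to $\zeta=\sqrt k\,\xi$. This yields

$$\sqrt k\;\mathbb E\max_{w\in\mathcal K}\langle\xi,w^{\otimes r}\rangle\le8Mr+\frac{4M}{\sqrt k}+8M^2r.$$

Using (3-2), $r\le2k^{1/4}$, and $M\ge1$, we obtain $\mathbb E\max_{\mathcal K}D\le40M^2k^{-1/4}$. The same argument applies to $-D$. $\square$

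### A.4 PROOF OF THEOREM 1

Let $(x,y)$ attain $F_t^*$, and let $y':=P(-\nabla_yh(\bar x,\bar y))\in\mathcal C(\bar x)$. Both $y'$ and $\mathcal S_t(\bar x)$ lie in $\mathcal K$, so

$$G(\bar x,y')-v(\bar x)\le G(x,y')-v(x)+\max_{\mathcal K}D-\min_{\mathcal K}D.$$

By Lemmas 3 and 4, the left-hand side has expectation at most $175M^2k^{-1/4}$.

The variable $f(\bar x,y)$ has mean within $2M/k$ of $F_t^*$. Its Doob increments are at most $2M/k$, so its variance is at most $4M^2/k$. Together with Lemma 3, this gives $\mathbb E|f(\bar x,y')-F_t^*|\le14M/\sqrt k$.

By the choice of $k$, some outcome therefore satisfies

$$[G(\bar x,y')-v(\bar x)]+|f(\bar x,y')-F_t^*|\le\eta.$$

Algorithm 1 keeps this pair, and so $f(\hat x,\hat y)\le F_t^*+\eta$.

Now apply Lemma 3 with $x'=x=\hat x$. It shows that $\min_{\mathcal C(\hat x)}G(\hat x,\cdot)\le v(\hat x)+\eta$, and hence $G(\hat x,\hat y)\le v(\hat x)+2\eta$. For any $w\in\mathcal S_t(\hat x)$, the Jensen gaps of $G(\hat x,\cdot)$ between $w$ and $\hat y$ are thus at most $2\eta$. Since $h(\hat x,\cdot)$ is $\beta_t$-weakly convex,

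$$\Gamma^\phi_\alpha(w,\hat y)\le2\beta_t\alpha(1-\alpha)d(w,\hat y)^2+2\eta.$$

Lemma 1 with $\tau=\delta$ gives $d(w,\hat y)\le J_\phi(\beta_t+\delta)+\delta/2$. Finally, $f(\hat x,w)\le F_t^*+\eta+d(w,\hat y)$, which proves (3). $\square$

### A.5 LOWER BOUNDS FOR A GENERAL POTENTIAL

Write $\beta=\beta_t$. We first turn a flat pair into a follower whose response jumps.

**Lemma 5** (A Switching Follower). *Under the conditions of Theorem 2, there are a dimension $m$, a function $s(y)=\langle\sigma,y\rangle$ with $\sigma\in\{\pm1\}^m$, a segment $T$ with rational endpoints, an integer $K>0$, and real numbers $b^*,s_0,s_1$ with $s_1-s_0>2\varepsilon$, such that the following holds. Every minimizer over $\Delta_m$ of*

$$H_b(y):=\phi(y)-\tfrac\beta2s(y)^2+b\,s(y)+K\operatorname{dist}_2(y,T)^2$$

*has $s(y)<s_0$ if $b>b^*$, and has $s(y)>s_1$ if $b<b^*$.*

*Proof.* Choose a $\beta'$-flat pair $y^0,y^1$ at distance $d>\varepsilon$. Choose $\sigma$ with $s(y^1)-s(y^0)=2d$, and choose $s(y^0)<s_0<s_1<s(y^1)$ with $s_1-s_0>2\varepsilon$.

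Let $H_b^0$ be the restriction of $\phi-\frac\beta2s^2+bs$ to $[y^0,y^1]$. Take $b_0$ for which its two endpoint values agree. By flatness, $H^0_{b_0}$ exceeds this value at $(1-\alpha)y^0+\alpha y^1$ by at least $2(\beta-\beta')d^2\alpha(1-\alpha)$. Its only minimizers are therefore $y^0$ and $y^1$. Hence, for a small $\nu>0$, all minimizers of $H_b^0$ satisfy:

- $s\notin[s_0,s_1]$ when $|b-b_0|\le\nu$;
- $s<s_0$ when $b=b_0+\nu$;
- $s>s_1$ when $b=b_0-\nu$.

Choose $T$ with rational endpoints within Euclidean distance $1/K$ of $y^0$ and $y^1$. The penalty is then at most $1/K$ on $[y^0,y^1]$. If $K\to\infty$ and $b_K\to b$, every limit point of minimizers of $H_{b_K}$ lies on $[y^0,y^1]$ and minimizes $H^0_b$. By compactness, the three properties hold for $H_b$ when $K$ is large.

If $b<b'$ and $y,y'$ minimize $H_b,H_{b'}$, then adding the two optimality inequalities gives $s(y)\ge s(y')$. We may therefore take $b^*$ to be the infimum of those $b$ for which some minimizer has $s<s_0$. $\square$

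*Proof of Theorem 2.* For a function $b(x)$, set

$$f(x,y):=\tfrac12s(y),\qquad\lambda g(x,y):=H_{b(x)}(y)-\phi(y).$$

If $b$ is $1$-Lipschitz and $1$-smooth, Assumption 1 holds with $L$ independent of $n$ and $b$. Suppose $\max b>b^*$. Then $F_t^*<s_0/2$, while $b(x)<b^*$ implies $F_t(x)>s_1/2>F_t^*+\varepsilon$. Thus

$$\text{every }\varepsilon\text{-optimal point satisfies }b(x)\ge b^*. \tag{5-1}$$

For part 1, take $b(x)=\theta+Q(x)$. Let $\theta$ range over the multiples of $\zeta:=1/(2n^2)$ in a fixed interval containing $[b^*-1,b^*+1]$. Find an $\varepsilon$-optimal point for each of these $O(n^2)$ instances.

One value of $\theta$ satisfies $b^*<\theta+Q^*\le b^*+\zeta$. By (5-1), the corresponding point has $Q(x)\ge Q^*-\zeta$. The possible values in (1-2) are more than $\zeta$ apart, so the largest value of $Q$ found determines the clique number.

For part 2, divide $\Delta_2$ into $10(N+1)$ equal intervals and choose one uniformly at random. Let $\chi$ be a smooth bump of height $1$ supported in its interior. Take $b=b^*-\zeta+2\zeta\chi$, with $\zeta>0$ small enough that $b$ is $1$-Lipschitz and $1$-smooth.

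Outside the chosen interval, all answers coincide with those for $\chi=0$. The probability that a query or the output enters the interval is therefore at most $1/10$. By (5-1), the algorithm fails otherwise. $\square$

### A.6 THE NEGATIVE-ENTROPY POTENTIAL

Negative entropy satisfies Assumption 2 by Pinsker's inequality. For $y,y'\in\Delta_m$ at distance $d$, let $q$ be the mass that $y'$ assigns to $\{j:y_j>y'_j\}$. The data-processing inequality for this set gives

$$\mathrm{KL}(y\|y')+\mathrm{KL}(y'\|y)\ge d\int_q^{q+d}\frac{du}{u(1-u)}\ge4d\operatorname{artanh}d, \tag{6-1}$$

because the integral is smallest when the interval is centered at $1/2$.

*Proof of Theorem 3.* **Step 1: The profile.** With $y_\alpha=(1-\alpha)y+\alpha y'$, we have

$$\Gamma^\phi_\alpha(y,y')=(1-\alpha)\mathrm{KL}(y\|y_\alpha)+\alpha\,\mathrm{KL}(y'\|y_\alpha).$$

If the pair is $\beta$-flat, dividing by $\alpha$ and letting $\alpha\to0$ gives $\mathrm{KL}(y'\|y)\le2\beta d^2$. The same bound holds for $\mathrm{KL}(y\|y')$. By (6-1), $\operatorname{artanh}d\le\beta d$, and so $d\le\mathfrak m(\beta)$.

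Conversely, $\phi_2(\frac{1+s}2,\frac{1-s}2)=I(s)-\log2$. The points $s=\pm\mathfrak m(\beta)$ both minimize $I(s)-\beta s^2/2$. They therefore form a $\beta$-flat pair at distance $\mathfrak m(\beta)$.

**Step 2: The instances.** Given a graph and an integer $2\le r\le n$, we decide whether $\omega\ge r$. Let $\theta$ be the midpoint of $\frac12(1-\frac1{r-1})$ and $\frac12(1-\frac1r)$. It is at least $1/(4n^2)$ away from each.

Form a pair $(a,b)=(x_i,x_j)$ for each edge $\{i,j\}$, and one further pair $(a,b)=(1,-\theta)$. For each pair, create four LL coordinates:

- two with sign $+1$ and costs $\pm2^{-n}(a+b)$;
- two with sign $-1$ and costs $\pm2^{-n}(a-b)$.

Let $\sigma$ and $c(x)$ be the vectors of signs and costs, and let $s(y)=\langle\sigma,y\rangle$. Set

$$f(x,y):=-\tfrac12s(y),\qquad g(x,y):=\langle c(x),y\rangle-\tfrac{\rho_g}2s(y)^2.$$

These functions satisfy Assumption 1 with $L=\rho_g+1$, and they do not depend on $t$.

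**Step 3: The response.** Let $Z_\pm(x):=\sum_{j:\sigma_j=\pm1}e^{-\lambda c_j(x)}$. Up to a term independent of $s$, the minimum of $G(x,\cdot)$ subject to $s(y)=s$ is

$$I(s)-\frac{\beta_t}2s^2-\frac s2\log\frac{Z_+(x)}{Z_-(x)}.$$

If $Z_+>Z_-$, every minimizer is nonnegative and satisfies $\operatorname{artanh}s>\beta_ts$. It therefore exceeds $\mathfrak m(\beta_t)$. The opposite case is symmetric, so

$$Z_+(x)>Z_-(x)\Rightarrow F_t(x)<-\tfrac12\mathfrak m(\beta_t),\qquad Z_+(x)<Z_-(x)\Rightarrow F_t(x)>\tfrac12\mathfrak m(\beta_t). \tag{6-2}$$

**Step 4: The reduction.** Let $\kappa:=\lambda2^{-n}$, which is at most $1/(2n)$ for large $n$. Summing over the pairs gives

$$Z_+-Z_-=4\sum_{(a,b)}\sinh(\kappa a)\sinh(\kappa b).$$

For $a,b\in[0,1]$, the product $\sinh(\kappa a)\sinh(\kappa b)$ lies between $\kappa^2ab$ and $(1+\kappa^2)\kappa^2ab$. Since $Q(x),\theta\le1/2$,

$$\left|\frac{Z_+(x)-Z_-(x)}{4\kappa^2}-\big(Q(x)-\theta\big)\right|\le\frac{\kappa^2}2\le\frac1{8n^2}.$$

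If $\omega\ge r$, then $Z_+>Z_-$ at a maximizer of $Q$. By (6-2), every $\mathfrak m(\beta_t)$-optimal point then has $Z_+\ge Z_-$, and hence $Q(x)>\frac12(1-\frac1{r-1})$. If $\omega<r$, no point satisfies this last inequality, by (1-2). Testing it decides the clique problem.

The final assertion follows from this hardness result, Theorem 1, and the continuity of $\mathfrak m$. $\square$

*Proof of Corollary 1.* Global LL minimizers are interior stationary points, so $f(\tilde x,\tilde y)\le F_t^*$. For $y\in\mathcal S_t(\tilde x)$, stationarity and weak convexity give

$$\mathrm{KL}(y\|\tilde y)+\mathrm{KL}(\tilde y\|y)=-\langle\nabla_yh(\tilde x,y)-\nabla_yh(\tilde x,\tilde y),y-\tilde y\rangle\le4\beta_t\,d(y,\tilde y)^2.$$

By (6-1), $d(y,\tilde y)\le\mathfrak m(\beta_t)$. Hence $f(\tilde x,y)\le F_t^*+\mathfrak m(\beta_t)$. $\square$

### A.7 PROOF OF THEOREM 4

The equality case follows from Theorem 3 by scaling. For the inequality, we show that a potential without long flat pairs must increase too quickly as a uniform distribution is concentrated on fewer coordinates.

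Suppose $J_\phi(\beta)<\mathfrak m(\beta/R)$. By continuity of $\mathfrak m$, choose $\beta'<\beta$, $R'>R$, and $a$ such that

$$J_\phi(\beta)<a<b:=\mathfrak m(\beta'/R')<1.$$

Since $b$ minimizes $R'I(s)-\beta's^2/2$,

$$\tfrac{\beta'}2(b^2-s^2)\ge R'\big(I(b)-I(s)\big)\qquad\text{for all }s\in[0,1]. \tag{7-1}$$

Let $k\to\infty$, and set $N:=k^2$, $m:=2^N$, and $K:=k^3$. All asymptotic estimates below are uniform in the remaining indices.

**Step 1: Regularization and symmetrization.** Define

$$\psi(y):=\min_{z\in\Delta_m}\{\phi(z)+K\|y-z\|_1\},\qquad\bar\psi(y):=\mathbb E_\pi\psi(\pi y),$$

where $\pi$ is a uniformly random permutation of the coordinates. Both functions are convex and $K$-Lipschitz, and have range at most $RN\log2$.

If $z,z'$ attain the minima defining $\psi(y),\psi(y')$, then

$$\|y-z\|_1,\ \|y'-z'\|_1\le R/k,\qquad\Gamma^\phi_\alpha(z,z')\le\Gamma^\psi_\alpha(y,y'). \tag{7-2}$$

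The first bound follows by comparison with $z=y$. The second follows by using $(1-\alpha)z+\alpha z'$ as a candidate at $(1-\alpha)y+\alpha y'$.

Next fix $w\in\Delta_m$, and reveal the positions of its entries under $\pi$ in decreasing order of size. Two possible positions of $w_i$ can be coupled by exchanging $w_i$ with a later entry. This changes $\pi w$ by at most $2w_i$ in $\ell_1$. The corresponding Doob increment of $\psi(\pi w)$ is thus at most $2Kw_i$, and

$$\operatorname{Var}\psi(\pi w)\le4K^2\sum_iw_i^2\le4K^2\|w\|_\infty. \tag{7-3}$$

**Step 2: A variational problem with small minimizers.** Index the coordinates by $\{\pm1\}^N$. For $0\le j\le N-2k$ and $s\in[-1,1]^k$, let $y_{j,s}$ be the law of $N$ independent signs with the following means. The first $j$ have mean $1$, the next $k$ have means $s_1,\dots,s_k$, and the rest have mean $0$. Then $y_{j,s}$ is affine in each $s_i$, and $\|y_{j,s}\|_\infty\le2^{-k}$.

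The function

$$s\longmapsto\bar\psi(y_{j,s})-\tfrac{\beta'}2\|s\|_2^2 \tag{7-4}$$

is even in each coordinate. It therefore has a minimizer $s^\circ\in[0,1]^k$. We claim that $s^\circ\in[0,a]^k$ for large $k$.

Let $y=y_{j,s^\circ}$, and obtain $y'$ by negating $s^\circ_i$. Then $d(y,y')=s_i^\circ$, and the points $y_\alpha=(1-\alpha)y+\alpha y'$ arise by varying $s_i$ alone. Both endpoints minimize (7-4), so

$$\Gamma^{\bar\psi}_\alpha(y,y')\le2\beta'\alpha(1-\alpha)d(y,y')^2.$$

Apply (7-3) at the $K^2+1$ values of $\alpha$ that are multiples of $K^{-2}$, and use the Lipschitz bound between them. This gives

$$\mathbb E_\pi\max_{\alpha\in[0,1]}|\psi(\pi y_\alpha)-\bar\psi(y_\alpha)|\le2K(K^2+1)2^{-k/2}+4/K=o(1).$$

Fix a permutation attaining at most this expectation, and apply (7-2) to $\pi y$ and $\pi y'$. We obtain $z,z'$ with $d(z,z')=s_i^\circ+o(1)$ and

$$\Gamma^\phi_\alpha(z,z')\le2\beta'\alpha(1-\alpha)d(z,z')^2+o(1)\qquad\text{for all }\alpha.$$

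Lemma 1 with $\tau=\beta-\beta'$ yields $s_i^\circ\le J_\phi(\beta)+o(1)$. This proves the claim.

**Step 3: Comparison with uniform distributions.** For an integer $0\le\ell\le N$, let $U_\ell$ be uniform on $2^{N-\ell}$ coordinates, and set $V(\ell):=\bar\psi(U_\ell)$.

Let $s\in[0,b]^k$ and draw $\xi$ from $y_{j,s}$. The variable

$$\log_2\big(2^Ny_{j,s}(\xi)\big)=j+\sum_{i=1}^k\log_2(1+s_i\xi_{j+i})$$

has mean $e(s):=j+\sum_iI(s_i)/\log2$. Its summands are independent, and they are bounded because $b<1$. By Hoeffding's inequality, it differs from $e(s)$ by more than $k^{2/3}$ with probability $\exp(-\Omega(k^{1/3}))=o(1/K)$.

Suppose $\ell\ge e(s)+k^{2/3}$. Then $y_{j,s}$ is within $o(1/K)$ of a distribution whose entries are all at most $2^{\ell-N}$. Any such distribution is a convex combination of permutations of $U_\ell$.

Suppose instead that $\ell\le e(s)-k^{2/3}$. Then $y_{j,s}$ is within $o(1/K)$ of a distribution supported on at most $2^{N-\ell}$ coordinates. The vector $U_\ell$ is an average of permutations of that distribution.

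Since $\bar\psi$ is convex, symmetric, and $K$-Lipschitz, we conclude that

$$\begin{aligned}\bar\psi(y_{j,s})&\le V(\ell)+o(1)&&\text{if }\ell\ge e(s)+k^{2/3},\\ \bar\psi(y_{j,s})&\ge V(\ell)-o(1)&&\text{if }\ell\le e(s)-k^{2/3}.\end{aligned} \tag{7-5}$$

**Step 4: Summation over scales.** Let $2k\le\ell\le N-2k$, and set

$$j:=\ell-\big\lceil kI(b)/\log2+k^{2/3}\big\rceil.$$

For large $k$ we have $\ell-k\le j\le\ell$, because $I(b)<\log2$. Take $s^\circ$ from Step 2 for this $j$, and define

$$\ell':=\lfloor e(s^\circ)-k^{2/3}\rfloor\ge0,\qquad\Sigma:=\sum_{i=1}^k\big(I(b)-I(s_i^\circ)\big).$$

Step 2 gives $\Sigma\ge k(I(b)-I(a))$. Moreover, $(\ell-\ell')\log2=\Sigma+O(k^{2/3})$, so $\ell'<\ell$. Using (7-5), the minimality of $s^\circ$, and (7-1) in turn, we get

$$\begin{aligned}V(\ell)-V(\ell')&\ge\bar\psi(y_{j,b\mathbf 1})-\bar\psi(y_{j,s^\circ})-o(1)\\&\ge\tfrac{\beta'}2\sum_i\big(b^2-(s_i^\circ)^2\big)-o(1)\\&\ge R'\Sigma-o(1)=(R'-o(1))(\ell-\ell')\log2.\end{aligned}$$

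Start at $\ell=N-2k$, and replace $\ell$ by $\ell'$ until the index falls below $2k$. The differences telescope, and their sum is at most the range of $\bar\psi$. Hence

$$RN\log2\ge(R'-o(1))(N-4k)\log2.$$

Since $N=k^2$ and $R'>R$, this fails for large $k$. The contradiction proves Theorem 4. $\square$
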